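# The Existence of Certain Answers under ALC Ontologies: A Dichotomy through MMSNP and Ramsey Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

The data complexity of an ontology-mediated query is usually measured by the cost of checking a given candidate answer. We study the problem of deciding whether the query has *any* certain answer on the given data. This can be easier than checking a candidate, and in general no Boolean query with a guarded ontology expresses it. We classify the problem for all queries that combine an ALC ontology with a union of conjunctive queries, or equivalently, for monadic disjunctive datalog. First, we single out the *essential* answers to a query and show that one exists whenever there is an answer. Second, we use the Graham–Rothschild theorem to compute a monadic disjunctive datalog program that defines the essential answers. Third, we prove that deciding the existence of an answer and checking an essential answer are both in PTime or both coNP-complete, according to a decidable criterion. It follows that the PTime/coNP dichotomy for these queries extends to their closure under conjunction, disjunction, and projection, and that an answer can be found in polynomial time whenever its existence can be decided in polynomial time.

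## 1. Introduction

An ontology-mediated query consists of a data schema, an ontology, and a database query. It returns the tuples of data elements that satisfy the database query in every model of the ontology and the data. Bienvenu, ten Cate, Lutz, and Wolter [3] showed that the language (ALC,UCQ), which combines ALC ontologies with unions of conjunctive queries, is as expressive as monadic disjunctive datalog (MDDlog) and as the complement of MMSNP with free variables. They thereby tied its data complexity to that of constraint satisfaction problems (CSPs). By the CSP dichotomy theorem [7, 22], checking whether a given tuple is an answer is in PTime or coNP-complete for every such query.

Often there is no given tuple. One wants to know whether the query returns anything, for example whether some patient is known to need a certain treatment. We call this problem *answer existence*. It differs from asking whether it is known that some patient needs the treatment, since there the patient may vary with the model. The distinction is familiar from epistemic query languages [8]. It also arises in SPARQL over OWL ontologies, where variables range over named individuals even when they are projected away [17].

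The question of this paper is whether answer existence has a dichotomy. This does not follow directly from the dichotomy for checking answers. A hardness proof for checking needs to control only one tuple, whereas a hardness proof for answer existence must produce instances in which *every* tuple is a non-answer, each with its own countermodel. Sometimes this is impossible, and a hard query has an easy existence problem. We show that the dichotomy nevertheless holds for (ALC,UCQ). Moreover, answer existence is tractable for one reason only: the query contains a tractable query of the same language that has an answer on the same instances.

In Section 3, we separate answer existence from the known classes and introduce *essential answers*. We describe them by infinitely many MDDlog queries, each of which reduces to answer existence by a product construction.

In Section 4, we prove that the essential answers are defined by a single, computable MDDlog program. The main step is a Ramsey property of the class of instances without answers.

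In Section 5, we show that if this program is hard, then so is one of the infinitely many queries from Section 3. This gives the dichotomy. We extend it to arbitrary positive combinations and projections of queries, and we show that essential answers also determine whether answer existence is FO-rewritable or datalog-rewritable. By the equivalences in [3], all results apply as well to (ALCHIU,UCQ) and to ontologies in the unary negation fragment, (UNFO,UCQ).

**Related Work.** The dichotomy for MMSNP combines [7, 22] with the reductions of Feder and Vardi [11] and Kun [18]. An algebraic proof is given in [5]. Feier, Kuusisto, and Lutz [12] show that tractability and FO-rewritability are decidable for MDDlog and (ALC,UCQ). These results concern Boolean queries or a given tuple. Projections of the disjunction-free analogue of our queries were studied by Rudolph and Krötzsch [20] and are always tractable. Query emptiness [1] is a different problem, which quantifies over all instances.

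On the CSP side, answer existence includes the question whether some variable is frozen to a given value. Jonsson and Krokhin [16] study the recognition of frozen variables that are specified in the input. Ham and Jackson [15] prove that every intractable core template remains hard on instances that are either unsatisfiable or robustly satisfiable. In our setting, hardness of the underlying problem does not decide the matter (Example 2).

Our proofs borrow the use of Ramsey theory to make maps depend only on types from Bodirsky and Pinsker [6], and the underlying types from [9, 11]. Products and their adjoints are used in a related way by Guzmán-Pro and Martin [14] to classify CSPs on restricted inputs.

## 2. Preliminaries

**Structures and Queries.** Schemas are finite and contain relation symbols of positive arity. Structures are finite unless stated otherwise. They may be empty and may have isolated elements. An *instance* is a structure without isolated elements. An *$n$-pointed structure* $(A,\mathbf a)$ has a tuple of $n$ distinguished elements, not necessarily distinct. A *$\Gamma$-colored* structure also has a map from its domain to $\Gamma$. Homomorphisms, written $\to$, preserve facts, distinguished elements, and colors. Substructures retain the distinguished elements. We write $[m]$ for $\{1,\dots,m\}$.

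An $n$-ary query $q$ assigns to each structure $A$ a set $q(A)\subseteq A^n$ of *answers*. *Evaluation* is the problem of deciding whether $\mathbf a\in q(A)$. *Answer existence* is the problem of deciding whether $q(A)\ne\emptyset$, and we denote this Boolean query by $\exists q$. In both problems, $q$ is fixed.

**Ontology-Mediated Queries and Patterns.** A *pattern query of width $p$* is given by a nonempty finite set $\Gamma$ and a set of $\Gamma$-colored $n$-pointed structures with at most $p$ elements each, called *patterns*. A tuple $\mathbf a$ is an answer on $A$ if, for every coloring $c\colon A\to\Gamma$, some pattern maps to $(A,\mathbf a,c)$. Pattern queries are preserved under homomorphisms. Evaluation and answer existence are in coNP, the latter because one can guess a coloring for every tuple.

On instances, pattern queries have the same expressive power as MDDlog, (ALC,UCQ), (ALCHIU,UCQ), and (UNFO,UCQ), and the translations are effective [3]. For the description logics, schemas are binary. We may assume that the pattern query for an ontology-mediated query ignores isolated elements: attach to each element of each pattern a fact whose other elements are fresh, in all possible ways and colors. It then does not matter whether inputs are instances or structures.

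We often define a pattern query by saying which colored pointed structures are *bad*. The answers are the tuples for which all colorings are bad. This yields a query of width $p$ provided that badness is preserved under homomorphisms and every bad structure has a bad substructure with at most $p$ elements. If badness is decidable, then the patterns are computable.

A finite union of pattern queries of width $p$ has width $p$, by taking the product of the color sets. Pattern queries are also closed under permuting, identifying, and adding answer variables. They are closed under intersection, by taking the disjoint union of the color sets and declaring mixed colorings bad.

**Three Known Theorems.** A structure has *girth greater than $g$* if no fact repeats an element and every set of at most $g$ facts has an acyclic incidence graph.

**Theorem 1 ([18]).** *Fix a schema and numbers $g,t$. From a structure $X$ one can compute in polynomial time a structure $X'\to X$ of girth greater than $g$ such that, for all $B$ with at most $t$ elements, $X'\to B$ iff $X\to B$.*

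Let $\Sigma(X)$ be the quotient of $X^6$ obtained by identifying $(x,y,x,z,y,z)$ with $(y,x,z,x,z,y)$ for all $x,y,z$. Then $X\to\Sigma(X)$, and $X\to B$ implies $\Sigma(X)\to\Sigma(B)$. A homomorphism $\Sigma(B)\to B$ is a Siggers polymorphism [21], so the CSP dichotomy takes the following form (see [2]).

**Theorem 2 ([7, 22]).** *If $\Sigma(B)\to B$, then $\mathrm{CSP}(B)=\{X\mid X\to B\}$ is in PTime. Otherwise it is NP-complete.*

For a word $w$, let $\mathrm{red}(w)$ be the word obtained by keeping only the first occurrence of each letter. We view words of length $m$ as maps on $[m]$.

**Theorem 3 ([13]).** *For every finite alphabet $\Lambda$ and all $m,r\ge1$, there is an $M$ with the following property. For every $c\colon\Lambda^M\to[r]$, there is a surjection $\sigma\colon[M]\to[m]$ such that, for $w\in\Lambda^m$, the color $c(w\circ\sigma)$ depends only on $\mathrm{red}(w)$.*

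The usual statement is that, for $l\le m$ and large $M$, every coloring of the $l$-block partitions of $[M]$ with a fixed number of colors is constant on the $l$-block coarsenings of some $m$-block partition. Iterating gives one partition that works for all $l\le m$. To derive Theorem 3, order blocks by their least elements. Color an $l$-block partition by the function that maps each repetition-free word $x_1\cdots x_l$ to the $c$-color of the word with $x_j$ on the $j$th block. Then let $\sigma$ send the $j$th block of the resulting partition to $j$.

## 3. Answer Existence and Essential Answers

We first compare answer existence with evaluation. We then identify the answers that are responsible for its complexity.

### 3.1 Comparison with Query Evaluation

**Example 1.** Take the data schema $\{R\}$, the query $C(x)$, and the ontology
$$\{\,B\sqsubseteq\forall R.B,\quad B\sqcup\exists R.\neg B\sqsubseteq C\,\}.$$
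An element $a$ is a non-answer iff some set that is closed under $R$-successors contains all successors of $a$ but not $a$. So the answers are the elements on directed cycles, and answer existence is cyclicity. In contrast, the Boolean query $\exists x\,C(x)$ is certain on every nonempty instance.

**Example 2.** Read each fact $T(x,y,z)$ as the equation $x+y+z=0$ over $\mathbb F_5$. Let $q_1$ return the elements that are zero in all solutions. Let $q_2$ return all elements if every 4-coloring makes some fact monochromatic, and nothing otherwise. Then $q=q_1\cup q_2$ is a pattern query. Its evaluation is coNP-hard: add a fact on three fresh elements to a hypergraph and ask about one of them.

However, $\exists q$ is in PTime. Suppose that $q_1$ has no answer. List all solutions and color each element by its first nonzero value. If a fact were monochromatic with color $t$, then the first solution that is nonzero on it would give $jt=0$ for some $j\in\{1,2,3\}$, which is impossible. Hence $q_2$ has no answer either. Thus $\exists q$ equals $\exists q_1$ and can be decided by Gaussian elimination.

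Every GMSNP sentence defines a finite union of CSPs whose templates are reducts of countable homogeneous structures over finite schemas [4]. Templates of this kind include all those in the Bodirsky–Pinsker dichotomy conjecture. They do not suffice to express answer existence.

**Proposition 1.** *There is a unary query $q$ in (ALC,UCQ) such that the structures without answers do not form a finite union of such CSPs. In particular, $\exists q$ is not expressible in (GF,UCQ), the language with guarded ontologies.*

**Proof.** Encode circuits over a binary schema. A NAND gate is an element linked to its three wires, one unary relation marks the wires that must be true, and $P$ is a further unary relation. A *solution* consistently assigns bits to wires and pairs of input bits to gates. Let $q$ return the elements of $P$ that no solution makes true. This is a pattern query.

For nonempty $V\subseteq\{0,1\}^n$, take a circuit $A_V$ with $n$ inputs whose solutions correspond to $V$. Let $P$ contain, for each $v\in V$, one wire that is true exactly on input $v$. Then $A_V$ has no answer. For $V\ne V'$, gluing $A_V$ and $A_{V'}$ along their inputs creates an answer.

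So $A_V$ and $A_{V'}$ cannot map to the same template with their inputs in the same orbit. The templates therefore have at least $2^{2^n}-1$ orbits of $n$-tuples in total, whereas homogeneity over a finite schema allows only $2^{n^{O(1)}}$. The last claim follows because (GF,UCQ) captures coGMSNP [3]. ∎

### 3.2 Essential Answers

From now on, $q$ is a pattern query of arity $k\ge1$ over a schema $\mathbf S$, with color set $\Gamma$ and width $p$. We assume that $p$ exceeds $k$ and all arities in $\mathbf S$.

**Definition 1.** A *witness* for $(A,\mathbf a)$ is a homomorphism $\pi\colon W\to A$ such that

- $q(W)\ne\emptyset$, and
- for every $h\colon D\to W$ with $q(D)\neq\emptyset$, there is a $\mathbf d\in q(D)$ with $\pi h(\mathbf d)=\mathbf a$.

The tuple $\mathbf a$ is an *essential answer* on $A$ if $(A,\mathbf a)$ has a witness. We write $q^e(A)$ for the set of essential answers.

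Thus $W$ is a reason for the existence of answers, and no weakening of it that still has answers can avoid $\mathbf a$.

**Lemma 1.**

1. *$q^e(A)\subseteq q(A)$, and $q^e$ is preserved under homomorphisms.*
2. *If $\pi\colon W\to A$ is a witness for $(A,\mathbf a)$ and $h\colon D\to W$ with $q(D)\ne\emptyset$, then so is $\pi h$.*
3. *If $q(A)\ne\emptyset$, then $q^e(A)\ne\emptyset$.*

**Proof.** For the inclusion in Point 1, let $h$ be the identity in Definition 1. Preservation and Point 2 follow by composing homomorphisms.

For Point 3, choose $\pi\colon W\to A$ such that $\pi(q(W))$ is nonempty and minimal under inclusion. If $h\colon D\to W$ and $q(D)\ne\emptyset$, then $\pi h(q(D))$ is a nonempty subset of $\pi(q(W))$, and hence equal to it. So every tuple in $\pi(q(W))$ is essential. ∎

By Point 2, if $q$ ignores isolated elements, then so does $q^e$.

### 3.3 A Description by Products

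Let $\mathbf S^U$ extend $\mathbf S$ by unary relations $U_1,\dots,U_k$. For $\mathbf S^U$-structures $A$ and $B$, let $A\otimes B$ be the substructure of the direct product of their $\mathbf S$-reducts induced by
$$\{(a,b)\mid \text{for every } i\in[k],\ a\in U_i^A \text{ or } b\in U_i^B\}.$$
This operation is symmetric, and homomorphisms $A\to A'$ and $B\to B'$ induce one from $A\otimes B$ to $A'\otimes B'$. We write $\mathbf a\otimes\mathbf b$ for $((a_1,b_1),\dots,(a_k,b_k))$.

For a $k$-ary query $u$ over $\mathbf S^U$, define the query $u^\perp$ over $\mathbf S^U$ by
$$u^\perp(A)=\{\mathbf a\mid \mathbf a\otimes\mathbf b\in q(A\otimes B)\text{ for some }(B,\mathbf b)\text{ with }u(B)=\emptyset\}.$$
Let $\mu(B)$ consist of the answers $\mathbf b$ to $q$ on the $\mathbf S$-reduct of $B$ that satisfy $b_i\in U_i^B$ for all $i$. Adding these $k$ facts to each pattern of $q$ shows that $\mu$ is a pattern query.

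We call $Y$ a *selector* if $\mu^\perp(Y)=\emptyset$. Equivalently, $q(Y\otimes B)\ne\emptyset$ implies $\mu(B)\ne\emptyset$, for all $B$. For a $k$-pointed $\mathbf S$-structure $(A,\mathbf a)$, let $A_{\mathbf a}$ be the expansion of $A$ with $U_i=\{a_i\}$.

**Lemma 2.** *The following are equivalent:*

1. *$\mathbf a\in q^e(A)$;*
2. *$q(Y\otimes A_{\mathbf a})\ne\emptyset$ for some selector $Y$;*
3. *$\mathbf a\in\mu^{\perp\perp}(A_{\mathbf a})$.*

*Moreover, if $Y$ is a selector and $Y\otimes A_{\mathbf a}$ has an answer, then it has one of the form $\mathbf y\otimes\mathbf a$.*

**Proof.** Let $Y$ be a selector, and let $h=(h_1,h_2)\colon D\to Y\otimes A_{\mathbf a}$ with $q(D)\ne\emptyset$. Expand $D$ to $D'$ by setting $U_i=h_2^{-1}(a_i)$. Then $d\mapsto(h_1(d),d)$ maps $D$ to $Y\otimes D'$, so $q(Y\otimes D')\ne\emptyset$. Since $Y$ is a selector, $\mu(D')\ne\emptyset$. Thus $D$ has an answer $\mathbf d$ with $h_2(\mathbf d)=\mathbf a$.

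Under Point 2, this shows that the projection $Y\otimes A_{\mathbf a}\to A$ is a witness, which gives Point 1. Taking $h$ to be the identity gives the last claim of the lemma, and with it the equivalence of Points 2 and 3.

Now let $\pi\colon W\to A$ be a witness for $(A,\mathbf a)$. Expand $W$ to $Y$ by setting $U_i=\{w\mid\pi(w)\ne a_i\}$. Then $w\mapsto(w,\pi(w))$ maps $W$ to $Y\otimes A_{\mathbf a}$, which therefore has an answer. To see that $Y$ is a selector, suppose $q(Y\otimes B)\ne\emptyset$. Applying Definition 1 to the projection $Y\otimes B\to W$ yields an answer $\mathbf w\otimes\mathbf b$ with $\pi(\mathbf w)=\mathbf a$. As $w_i\notin U_i^Y$, we have $b_i\in U_i^B$ for all $i$. Projecting to $B$ gives $\mathbf b\in\mu(B)$. ∎

For a selector $Y$, put $q_Y(A)=\{\mathbf a\mid q(Y\otimes A_{\mathbf a})\ne\emptyset\}$.

**Lemma 3.** *The query $q^e$ is the union of the queries $q_Y$. Each $q_Y$ is a pattern query of width $p$ whose evaluation reduces to $\exists q$ in polynomial time.*

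**Proof.** The first claim is Lemma 2, and the reduction is $(A,\mathbf a)\mapsto Y\otimes A_{\mathbf a}$. By the last claim of Lemma 2, $q_Y$ is the union, over the finitely many $\mathbf y\in Y^k$, of the queries "$\mathbf y\otimes\mathbf a\in q(Y\otimes A_{\mathbf a})$".

For fixed $\mathbf y$, use the color set $\Gamma^Y$. Call $(A,\mathbf a,\gamma)$ bad if $\mathbf y\otimes\mathbf a$ lies in $Y\otimes A_{\mathbf a}$ and a pattern of $q$ maps to this pointed structure under the coloring $(y,a)\mapsto\gamma(a)(y)$. Every coloring of $Y\otimes A_{\mathbf a}$ arises in this way. Badness is preserved under homomorphisms, and the image of a pattern involves at most $p$ elements of $A$. ∎

## 4. Essential Answers and MMSNP

The union in Lemma 3 is infinite, and its members use unboundedly many colors. In this section, we show that finitely many colors suffice.

**Theorem 4.** *The query $q^e$ is a pattern query of width $p$, and its patterns can be computed from those of $q$.*

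### 4.1 Ramsey Presentations

**Definition 2.** A *presentation* of a class $\mathcal C$ of $n$-pointed structures, $n\geq 1$, consists of a finite set $\Theta$ of *types* and finitely many classes $\mathcal R_1,\dots,\mathcal R_\ell$ of $\Theta$-colored $n$-pointed structures such that:

- **(R1)** A pointed structure is in $\mathcal C$ iff, ignoring types, it maps to a member of some $\mathcal R_i$.
- **(R2)** Any two members of $\mathcal R_i$ map to a common member of $\mathcal R_i$.
- **(R3)** For all $(B,\mathbf b,\tau)\in\mathcal R_i$ and $r\geq 1$, there is a $(B',\mathbf b')\in\mathcal C$ such that every $c\colon B'\to[r]$ admits an $f\colon(B,\mathbf b)\to(B',\mathbf b')$ for which $c(f(b))$ depends only on $\tau(b)$.
- **(R4)** It is decidable whether a given $\Theta$-colored pointed structure maps to a member of $\mathcal R_i$.

To *compute* a presentation means to compute $\Theta$, $\ell$, and the algorithms in (R4).

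**Lemma 4.** *For every pattern query $u$ of positive arity, one can compute a presentation of $\{(A,\mathbf a)\mid\mathbf a\notin u(A)\}$.*

Lemma 4 is proved in Appendix A by a standard gluing argument. The next lemma passes from one non-answer to many. For a class $\mathcal C$ of $(n+1)$-pointed structures, let
$$\forall\mathcal C=\{(A,\mathbf a)\mid (A,\mathbf a,a)\in\mathcal C\text{ for all }a\in A\}.$$

**Lemma 5.** *Let $n\ge1$. From a presentation of $\mathcal C$, one can compute a presentation of $\forall\mathcal C$.*

**Proof.** Call the last distinguished element of an $(n+1)$-pointed structure its *root*. Given finitely many such structures, form their direct product as $n$-pointed structures. Their *rooted product* is the substructure induced by the tuples that have a root in at least one coordinate. It is defined only if it contains the $n$ distinguished elements.

By (R1), $\mathcal C$ is closed under homomorphic preimages, and so is $\forall\mathcal C$. A rooted product of members of $\mathcal C$ lies in $\forall\mathcal C$, since each of its elements is sent to a root by some projection.

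For each nonempty $I\subseteq[\ell]$, we define a class $\mathcal R'_I$. A member is obtained by choosing $m\ge1$ and, for each $i\in I$, a structure $B_i\in\mathcal R_i$ with type map $\tau_i$. Take the rooted product indexed by $[m]\times I$ that has the factor $B_i$ at $(j,i)$, if it is defined. Its elements are matrices $v=(v_{j,i})$. Row $j$ determines a letter $(\tau_i(v_{j,i}))_{i\in I}$ of the alphabet $\Lambda=\Theta^I$, so $v$ determines a word $w(v)\in\Lambda^m$. The new type of $v$ is $\mathrm{red}(w(v))$. There are finitely many new types.

*(R1).* We have seen that the members of $\mathcal R'_I$ and their preimages lie in $\forall\mathcal C$. Conversely, let $(A,\mathbf a)\in\forall\mathcal C$ have elements $d_1,\dots,d_m$. For each $j$, choose a homomorphism $h_j$ from $(A,\mathbf a,d_j)$ to a member of some $\mathcal R_{i(j)}$. Let $I$ be the set of these indices. By (R2), we may assume that all $h_j$ with $i(j)=i$ have the same target $B_i$.

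At coordinate $(j,i)$, use $h_j$ if $i=i(j)$, and otherwise any $h_{j'}$ with $i(j')=i$. The resulting homomorphism sends $d_j$ to a matrix with a root at $(j,i(j))$. So the rooted product is defined and $(A,\mathbf a)$ maps to it.

*(R2).* Map the factors of two given members to common members of the classes $\mathcal R_i$. Then equalize the numbers of rows by repeating the last row. Both steps preserve roots and new types.

*(R3).* We first extend (R3) to direct products. Given members $C_1,\dots,C_N$ of the classes $\mathcal R_i$ and a number $r$, we claim that there are $C'_1,\dots,C'_N\in\mathcal C$ with the following property. Every $r$-coloring $c$ of $\prod_j C'_j$ admits homomorphisms $f_j\colon C_j\to C_j'$ such that $c(f_1(v_1),\dots,f_N(v_N))$ depends only on the sequence of types of the $v_j$.

The case $N=1$ is (R3). For larger $N$, choose $C'_1,\dots,C'_{N-1}$ by induction for $r^{|\Theta|}$ colors, and let $s$ be the size of their product. Choose $C_N'$ by (R3) for $r^s$ colors. Given $c$, color each $b\in C'_N$ by the function $c(\cdot,b)$ to obtain $f_N$. Then color each tuple $x$ of the remaining product by the values $c(x,f_N(v))$, one for each type of $v$, and apply the induction hypothesis. This proves the claim.

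Now let $P\in\mathcal R'_I$ be given by $m$ and $(B_i)_{i\in I}$, and fix $r$. Take $M$ from Theorem 3. Apply the claim to the family indexed by $[M]\times I$ that has $B_i$ at $(j,i)$. For every $r$-coloring $c$ of the resulting direct product, we obtain a coordinatewise homomorphism $f$ and a map $c'\colon\Lambda^M\to[r]$ such that $c(f(v))=c'(w(v))$ for all matrices $v$ with $M$ rows.

Let $\sigma$ be the surjection that Theorem 3 provides for $c'$. For $v\in P$, let $v\circ\sigma$ be the matrix whose row $j$ is row $\sigma(j)$ of $v$. Then $v\mapsto f(v\circ\sigma)$ is a homomorphism, and
$$c(f(v\circ\sigma))=c'(w(v)\circ\sigma)$$
depends only on the new type of $v$. Since $\sigma$ is surjective and $f$ preserves roots, every tuple in the image has a root coordinate. The rooted product of the new factors is therefore defined and contains this image. It is as required, because each of its colorings extends to the direct product.

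*(R4).* Let $(A,\mathbf a)$ be colored by new types. For $t\colon A\to\Theta$ and $E\subseteq A$, call $(t,E)$ *$i$-feasible* if $(A,\mathbf a,t)$ maps to a member of $\mathcal R_i$ so that all of $E$ goes to the root. This is decidable by (R4) for $\mathcal R_i$. If $E\neq\emptyset$, check that $t$ is constant on $E$ and collapse $E$ to a root. If $E=\emptyset$, add an isolated root and try all types for it.

Call a choice of one $i$-feasible pair for each $i\in I$ a *row*. It assigns a letter of $\Lambda$ to each element of $A$. By (R2), the given structure maps to a member of $\mathcal R'_I$ iff there is a sequence of rows whose sets $E$ cover $A$ and which assigns to each element a word that reduces to its new type. Deleting a row that equals an earlier one affects neither condition. So only finitely many sequences have to be tried. ∎

### 4.2 Defining the Essential Answers

**Lemma 6.** *If $u$ is a $k$-ary pattern query over $\mathbf S^U$, of any width, then $u^\perp$ is a computable pattern query of width $p$.*

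**Proof.** Add $k$ dummy answer variables in front of those of $u$. Apply Lemma 4 once and Lemma 5 $k$ times. This yields a presentation $\Theta,\mathcal R_1,\dots,\mathcal R_\ell$ of the class
$$\mathcal C=\{(B,\mathbf b)\mid \mathbf b\in B^k,\ u(B)=\emptyset\}.$$

For each $i$, we define a query $v_i$ with color set $\Gamma^\Theta$. Call $(A,\mathbf a,\gamma)$ bad if there is a $(B,\mathbf b,\tau)\in\mathcal R_i$ such that $\mathbf a\otimes\mathbf b$ lies in $A\otimes B$ and a pattern of $q$ maps to $(A\otimes B,\mathbf a\otimes\mathbf b)$ under the coloring
$$(a,b)\mapsto\gamma(a)(\tau(b)).$$
This condition is preserved under homomorphisms of $(A,\mathbf a,\gamma)$ and of $(B,\mathbf b,\tau)$. The image of a pattern involves at most $p$ elements on either side. Hence $v_i$ has width $p$. Badness is decidable by (R4), as it suffices to try the structures with at most $p$ elements that map to a member of $\mathcal R_i$. It remains to show that $u^\perp=\bigcup_i v_i$.

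Let $\mathbf a\in u^\perp(A)$, so that $\mathbf a\otimes\mathbf b\in q(A\otimes B)$ for some $(B,\mathbf b)\in\mathcal C$. By (R1), we may take $(B,\mathbf b)$ to underlie a member of some $\mathcal R_i$. Then every $\gamma$ is bad, and $\mathbf a\in v_i(A)$.

Conversely, let $\mathbf a\in v_i(A)$. There are finitely many colorings $\gamma$ of $A$. By (R2), a single $(B,\mathbf b,\tau)\in\mathcal R_i$ shows that all of them are bad. Take $(B',\mathbf b')\in\mathcal C$ from (R3) with $r=|\Gamma|^{|A|}$. Since $(B,\mathbf b)\to(B',\mathbf b')$, the tuple $\mathbf a\otimes\mathbf b'$ lies in $A\otimes B'$.

Let $c$ be any $\Gamma$-coloring of $A\otimes B'$. Extend it to $A\times B'$, and color each $b\in B'$ by the function $c(\cdot,b)$. By (R3), there are $f\colon(B,\mathbf b)\to(B',\mathbf b')$ and $\gamma$ such that
$$c(a,f(b))=\gamma(a)(\tau(b))\quad\text{for all }a\in A,\ b\in B.$$
As $\gamma$ is bad, a pattern maps to $A\otimes B$, and from there to $(A\otimes B',\mathbf a\otimes\mathbf b',c)$. Thus $\mathbf a\otimes\mathbf b'\in q(A\otimes B')$ and $\mathbf a\in u^\perp(A)$. ∎

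**Proof of Theorem 4.** By two applications of Lemma 6, $\mu^{\perp\perp}$ is a computable pattern query of width $p$. Call $(A,\mathbf a,c)$ bad if one of its patterns maps to $(A_{\mathbf a},\mathbf a,c)$. This defines a pattern query of width $p$, which equals $q^e$ by Lemma 2. ∎

## 5. Answer Existence and CSP

If $q^e$ is tractable, then so is $\exists q$, by Lemma 1. For the converse, we translate $q^e$ and all $q_Y$ into CSPs over one common schema. This is possible because they all have width $p$.

### 5.1 The Dichotomy

Fix a $k$-tuple $\mathbf c$ of new elements, possibly with repetitions. Only its equality type matters, so there are finitely many choices. A *block* is an $\mathbf S$-structure whose elements are those of $\mathbf c$ together with $1,\dots,p$. Let $\mathbf S^*$ contain a $p$-ary symbol $R_F$ for each block $F$. We use two translations.

- For an $\mathbf S^*$-structure $X$, the $\mathbf S$-structure $G(X)$ has the elements of $X$ and $\mathbf c$. For each fact $R_F(x_1,\dots,x_p)$ of $X$, it contains the facts of $F$ with $j$ replaced by $x_j$.
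- If $\mathbf a$ has the equality type of $\mathbf c$, then the $\mathbf S^*$-structure $(A,\mathbf a)^*$ has the elements of $A$. It contains $R_F(d_1,\dots,d_p)$ iff $\mathbf c\mapsto\mathbf a$, $j\mapsto d_j$ is a homomorphism from $F$ to $A$.

Let $g$ be $p+1$ plus the number of possible $\mathbf S$-facts on $p$ elements. For a $k$-ary query $u$ over $\mathbf S$, define
$$K_{\mathbf c}(u)=\{X\mid \mathbf c\notin u(G(X'))\text{ for all }X'\to X\text{ of girth greater than }g\}.$$
A *generalized CSP* is a finite union of classes $\mathrm{CSP}(B)$. The following is the Feder–Vardi translation [11], in a form whose schema and girth bound do not depend on the colors. It is proved in Appendix B.

**Proposition 2.** *Let $u$ be a $k$-ary pattern query of width $p$ over $\mathbf S$.*

1. *$K_{\mathbf c}(u)$ is a generalized CSP with computable templates.*
2. *$K_{\mathbf c}(u)$ reduces in polynomial time to the complement of the evaluation problem for $u$.*
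3. *If $\mathbf a$ has the equality type of $\mathbf c$, then $\mathbf a\notin u(A)$ iff $(A,\mathbf a)^*\in K_{\mathbf c}(u)$.*

We also need a tractability criterion that is preserved under infinite intersections.

**Lemma 7.** *A generalized CSP $K$ is in PTime if it is closed under $\Sigma$, and NP-complete otherwise. Closure under $\Sigma$ is decidable from the templates.*

**Proof.** Discard redundant templates, so that no template maps to another. If $\Sigma(B)\to B$ for every template $B$, then $K$ is closed under $\Sigma$, and it is in PTime by Theorem 2.

Otherwise, let $B$ be a template with $\Sigma(B)\not\to B$. Since $B\to\Sigma(B)$, the structure $\Sigma(B)$ maps to no other template either. So $K$ is not closed under $\Sigma$. Taking the disjoint union of the input with $B$ reduces the NP-complete problem $\mathrm{CSP}(B)$ to $K$. ∎

We can now prove the main result.

**Theorem 5.** *Let $q$ be a query of positive arity in MDDlog, (ALC,UCQ), (ALCHIU,UCQ), or (UNFO,UCQ).*

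1. *If $K_{\mathbf c}(q^e)$ is closed under $\Sigma$ for every $\mathbf c$, then answer existence for $q$ and evaluation of $q^e$ are both in PTime.*
2. *Otherwise, both problems are coNP-complete.*

*Given $q$, it is decidable which case applies.*

**Proof.** By Theorem 4, Proposition 2 applies to $q^e$. Together with Lemma 7, this gives decidability and both claims about the evaluation of $q^e$. In the first case, we decide $\exists q$ by evaluating $q^e$ on all tuples, which is correct by Lemma 1.

In the second case, fix $\mathbf c$ such that $K_{\mathbf c}(q^e)$ is not closed under $\Sigma$. By Lemma 3 and the definition of $K_{\mathbf c}$,
$$K_{\mathbf c}(q^e)=\bigcap_{Y\text{ a selector}}K_{\mathbf c}(q_Y).$$
So some $K_{\mathbf c}(q_Y)$ is not closed under $\Sigma$. Since $q_Y$ has width $p$, Proposition 2 and Lemma 7 show that its evaluation is coNP-hard. By Lemma 3, this problem reduces to $\exists q$. ∎

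In particular, whenever $\exists q$ is in PTime, so is the evaluation of $q^e$, because in the second case we would have PTime = coNP. One can then *find* an answer in polynomial time, even if checking a given answer is coNP-hard.

### 5.2 Positive Combinations and Projections

The dichotomy extends to formulas that use ontology-mediated queries as atoms and project away only some of their variables.

**Theorem 6.** *Let $\varphi(\mathbf x)$ be built from queries in the languages of Theorem 5 by conjunction, disjunction, and existential quantification over the elements of the instance. Then the evaluation of $\varphi$ is in PTime or coNP-complete.*

**Proof.** By the closure properties in Section 2, $\varphi$ is equivalent on nonempty instances to $\exists\mathbf y\,u(\mathbf x,\mathbf y)$, where $u$ is a pattern query that ignores isolated elements and $\mathbf y$ is nonempty. If $\mathbf x$ is empty, apply Theorem 5. Otherwise, it suffices to treat each equality type of $\mathbf x$ separately. Let $\mathbf c$ have that type, and use the translations of Section 5.1 for this tuple.

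Define a query $u'$ over $\mathbf S^*$ as follows. Let $\mathbf b\in u'(X)$ if $(\mathbf c,\mathbf b')\in u(G(X))$ for some $\mathbf b'$ obtained from $\mathbf b$ by replacing zero or more entries with elements of $\mathbf c$. For each fixed replacement, this is a pattern query. Indeed, color each element of $X$ by a color of $u$ together with a coloring of $\mathbf c$. Call the result bad if two elements disagree about $\mathbf c$, or if a pattern of $u$ maps to the resulting coloring of $(G(X),\mathbf c,\mathbf b')$. The image of a pattern involves boundedly many elements and facts of $X$. Hence $u'$ is a pattern query.

For nonempty $X$, we have $u'(X)\ne\emptyset$ iff $\exists\mathbf y\,u(\mathbf c,\mathbf y)$ holds in $G(X)$. Moreover, $(A,\mathbf a)$ is homomorphically equivalent to $(G((A,\mathbf a)^*),\mathbf c)$. One homomorphism sends $\mathbf a$ to $\mathbf c$, the other sends $\mathbf c$ to $\mathbf a$, and both fix all other elements. So $\exists u'$ and the evaluation of $\varphi$ on this equality type are polynomial-time equivalent. The proof of Theorem 5, which holds for all pattern queries of positive arity, now applies to $u'$. ∎

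### 5.3 FO- and Datalog-Rewritability

Essential answers also govern the two standard forms of rewritability.

**Theorem 7.** *Let $q$ be as in Theorem 5. Then $\exists q$ is FO-rewritable iff $q^e$ is, and $\exists q$ is datalog-rewritable iff $q^e$ is. FO-rewritability of $\exists q$ is decidable.*

**Proof.** The "if" directions hold because $\exists q=\exists q^e$.

Suppose that $\exists q$ is FO-rewritable. It is preserved under homomorphisms, so it is equivalent to a UCQ by Rossman's theorem [19]. By Point 2 of Lemma 1, every essential answer then has a witness $\pi\colon W\to A$ of bounded size. This is also a witness for the substructure $(\pi(W),\mathbf a)$. Since $q^e$ is preserved under homomorphisms, it is a UCQ. Decidability follows from Theorem 4 and the decidability of FO-rewritability for MDDlog [12].

Suppose that $\exists q$ has a datalog rewriting with at most $n$ variables per rule. Unfolding a derivation on $W$ gives a structure $D\to W$ of treewidth less than $n$ that has an answer. By Lemma 1, we may thus choose witnesses $\pi\colon W\to A$ of treewidth less than $n$. Collapse each set $\pi^{-1}(a_i)$ to a single element $a'_i$, obtaining $(A',\mathbf a')\to(A,\mathbf a)$. The quotient map is a witness for $(A',\mathbf a')$. Hence $\mathbf a\in q^e(A)$ iff there is an $(A',\mathbf a')\to(A,\mathbf a)$ such that $\mathbf a'\in q^e(A')$ and $A'$ without $\mathbf a'$ has treewidth less than $n$.

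We express this in datalog by the usual composition method [10]. Start with the $(k+n)$-pointed structures in which all elements are distinguished. Close this class under two operations: gluing two structures along their distinguished tuples, and replacing one of the last $n$ distinguished entries by a fresh isolated element. Up to isolated elements, this generates all $(A',\mathbf a')$ with the above treewidth bound, with $\mathbf a'$ in the first $k$ positions.

By Theorem 4, $q^e$ is defined by a monadic second-order formula, say of rank $r$. There are finitely many theories of rank $r$, and both operations are compatible with them. Introduce a relation $P_t$ for each theory $t$, one rule for each initial structure, and one rule for each application of an operation to theories. Gluing is a conjunction, and a fresh element is a variable that ranges over the instance. Then $P_t(\mathbf b)$ is derived on $A$ iff a generated structure with theory $t$ maps to $(A,\mathbf b)$. The goal rules select the theories in which the first $k$ entries satisfy $q^e$. ∎

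## 6. Conclusion

For (ALC,UCQ), answer existence is tractable, FO-rewritable, or datalog-rewritable exactly when the query that returns the essential answers is. That query belongs to the same language and can be computed.

Two questions remain open. The first is the complexity of the classification. Each application of Lemma 5 increases the number of types at least exponentially, so our procedure is not elementary when the arity is unbounded. The second concerns guarded ontologies. Definition 1 and Lemma 1 apply to every query that is preserved under homomorphisms, but we do not know whether (GF,UCQ) is closed under taking essential answers. Our approach would need a version of Lemma 5 for colorings of facts.

## References

[1] F. Baader, M. Bienvenu, C. Lutz, and F. Wolter. Query and predicate emptiness in ontology-based data access. *JAIR* 56, 2016.

[2] L. Barto, A. Krokhin, and R. Willard. Polymorphisms, and how to use them. In *The Constraint Satisfaction Problem: Complexity and Approximability*, Dagstuhl Follow-Ups 7, 2017.

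[3] M. Bienvenu, B. ten Cate, C. Lutz, and F. Wolter. Ontology-based data access: a study through disjunctive datalog, CSP, and MMSNP. In *PODS*, 2013. arXiv:1301.6479.

[4] M. Bodirsky, S. Knäuer, and F. Starke. ASNP: a tame fragment of existential second-order logic. In *CiE*, 2020.

[5] M. Bodirsky, F. Madelaine, and A. Mottet. A proof of the algebraic tractability conjecture for monotone monadic SNP. *SIAM J. Comput.* 50, 2021.

[6] M. Bodirsky and M. Pinsker. Reducts of Ramsey structures. In *Model Theoretic Methods in Finite Combinatorics*, AMS, 2011.

[7] A. Bulatov. A dichotomy theorem for nonuniform CSPs. In *FOCS*, 2017.

[8] D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, and R. Rosati. EQL-Lite: effective first-order query processing in description logics. In *IJCAI*, 2007.

[9] G. Cherlin, S. Shelah, and N. Shi. Universal graphs with forbidden subgraphs and algebraic closure. *Adv. Appl. Math.* 22, 1999.

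[10] B. Courcelle. The monadic second-order logic of graphs I: recognizable sets of finite graphs. *Inf. Comput.* 85, 1990.

[11] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 1998.

[12] C. Feier, A. Kuusisto, and C. Lutz. Rewritability in monadic disjunctive datalog, MMSNP, and expressive description logics. *LMCS* 15, 2019.

[13] R. L. Graham and B. L. Rothschild. Ramsey's theorem for $n$-parameter sets. *Trans. AMS* 159, 1971.

[14] S. Guzmán-Pro and B. Martin. Restricted CSPs and F-free digraph algorithmics. In *ICALP*, 2025.

[15] L. Ham and M. Jackson. All or nothing: toward a promise problem dichotomy for constraint problems. In *CP*, 2017.

[16] P. Jonsson and A. Krokhin. Recognizing frozen variables in constraint satisfaction problems. *Theor. Comput. Sci.* 329, 2004.

[17] I. Kollia and B. Glimm. Optimizing SPARQL query answering over OWL ontologies. *JAIR* 48, 2013.

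[18] G. Kun. Constraints, MMSNP and expander relational structures. *Combinatorica* 33, 2013.

[19] B. Rossman. Homomorphism preservation theorems. *J. ACM* 55, 2008.

[20] S. Rudolph and M. Krötzsch. Flag & check: data access with monadically defined queries. In *PODS*, 2013.

[21] M. Siggers. A strong Mal'cev condition for locally finite varieties omitting the unary type. *Algebra Universalis* 64, 2010.

[22] D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM* 67, 2020.

## Appendix

## A. Proofs for Section 4

Let $u$ be a pattern query of arity $n\ge1$ and width $p>n$. Let $g$ be $p+1$ plus the number of possible facts on $p$ elements over the schema of $u$. In this appendix, *colored* refers to the colors of $u$, and small structures are taken up to isomorphism.

The *profile* of a colored $n$-pointed structure $(B,\mathbf b,c)$ is the set of colored $n$-pointed structures with at most $p$ elements that map to it. The *type* of $b\in B$ is the set of colored $(n+1)$-pointed structures with at most $p$ elements that map to $(B,\mathbf b,b,c)$. The profile determines the equalities and colors of $\mathbf b$. The type of $b$ determines its color and which distinguished elements it equals.

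A colored pointed structure is a *sparse union* of *parts* $B_1,\dots,B_N$, $N\ge1$, if it is their union and the following hold:

- all parts have the same distinguished tuple and the same profile;
- every non-distinguished element has the same type in all parts that contain it;
- any at most $g$ parts have an acyclic incidence graph with their non-distinguished elements.

**Lemma 8.** *A sparse union has the same profile as its parts, and every element has the same type in the union as in each part that contains it.*

**Proof.** Fix a part $B_0$ and an element $b\in B_0$. Let $h$ map a colored $(n+1)$-pointed structure $F$ with at most $p$ elements to the union, with the last distinguished element going to $b$. We show that $F$ maps in the same way to $B_0$. This proves the claim on types, and choosing $b$ distinguished gives the claim on profiles.

The elements and facts of $h(F)$ are covered by a set $J$ of at most $g$ parts that includes $B_0$. We argue by induction on $|J|$. If $|J|>1$, then by acyclicity some $B\in J\setminus\{B_0\}$ shares at most one non-distinguished element with the other parts in $J$.

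Let $E$ be the substructure of $B$ induced by $h(F)\cap B$. If $E$ contains such a shared element $e$, then equality of types gives a homomorphism from $E$ to another part in $J$ that fixes $e$. Otherwise, equality of profiles gives a homomorphism $E\to B_0$. In both cases, the homomorphism fixes every element of $E$ that lies in another part in $J$. Extend it by the identity and compose it with $h$. Facts that $h$ sent into $B$ now go to another part, and the images of all other facts and of the last distinguished element are unchanged. So $J\setminus\{B\}$ covers the new image. ∎

Call a profile *good* if it is realized and contains no pattern of $u$. For a good profile $\theta$, let $\mathcal R_\theta$ consist of all $(B,\mathbf b,\tau)$ such that $\tau$ is the type map of a coloring of $(B,\mathbf b)$ with profile $\theta$.

These classes have a small model property. Given a set $E$ of elements of a colored structure, keep $E$, one image of each member of the profile, and one image of each member of the type of each $e\in E$. The induced substructure has the same profile, the elements of $E$ keep their types, and its size is computably bounded in $|E|$. In particular, the good profiles are computable.

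**Proof of Lemma 4.** We show that the classes $\mathcal R_\theta$ form a presentation. Condition (R1) holds because non-answers are exactly the tuples that have a coloring with a good profile, and such colorings pull back along homomorphisms. For (R2), glue two members along their distinguished tuples and apply Lemma 8. Condition (R4) follows from the small model property.

For (R3), let $(B,\mathbf b,\tau)\in\mathcal R_\theta$ have the non-distinguished elements $d_1,\dots,d_s$. No distinguished element shares its type with another element, so only the $d_j$ matter. If $s=0$, take $B'=B$.

Otherwise, let $X$ be the structure with the single fact $T(\tau(d_1),\dots,\tau(d_s))$. Take $X'\to X$ from Theorem 1 with $t=r$, and discard its isolated elements. Build $B'$ by placing on each fact $T(x_1,\dots,x_s)$ a copy of $B$ in which $d_j$ is renamed to $x_j$. All copies share $\mathbf b$. Since $X'\to X$ and $X'$ has girth greater than $g$, this is a sparse union. By Lemma 8, $\mathbf b\notin u(B')$.

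Let $c\colon B'\to[r]$. The image of $X'$ under $c$ has at most $r$ elements, so there is a homomorphism $\phi$ from $X$ to this image. Hence some fact $T(x_1,\dots,x_s)$ of $X'$ satisfies $c(x_j)=\phi(\tau(d_j))$ for all $j$. The copy of $B$ on this fact is as required. ∎

## B. Proofs for Section 5

**Proof of Proposition 2.** We use the notions of Appendix A with $n=k$. For each good profile $\theta$ with the equality type of $\mathbf c$, define an $\mathbf S^*$-structure $T_\theta$ on the set of all types. It contains the fact
$$R_F(\tau(h(1)),\dots,\tau(h(p)))$$
whenever $(B,\mathbf b,\tau)\in\mathcal R_\theta$ and $h\colon(F,\mathbf c)\to(B,\mathbf b)$ is injective. By the small model property, $T_\theta$ is computable.

*Claim.* If $X'$ has girth greater than $g$, then $\mathbf c\notin u(G(X'))$ iff $X'\to T_\theta$ for some $\theta$.

Suppose $\mathbf c\notin u(G(X'))$, and take a coloring of $(G(X'),\mathbf c)$ with a good profile $\theta$. Each fact $R_F(\mathbf x)$ of $X'$ gives an injective homomorphism from $F$ to $G(X')$. So sending each element to its type maps $X'$ to $T_\theta$.

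Conversely, let $\phi\colon X'\to T_\theta$. For each fact $R_F(\mathbf x)$ of $X'$, choose a colored structure and an injection $h$ that account for the fact $R_F(\phi(\mathbf x))$ of $T_\theta$. Rename its distinguished tuple to $\mathbf c$, each $h(j)$ to $x_j$, and all other elements to fresh ones. These structures form a sparse union, which has the good profile $\theta$ by Lemma 8. The structure $(G(X'),\mathbf c)$ maps to this union, with the isolated elements of $X'$ going to $c_1$. If $X'$ has no facts, use any structure with profile $\theta$ instead. Thus $\mathbf c\notin u(G(X'))$, which proves the claim.

*Points 1 and 2.* If $X\to T_\theta$ for some $\theta$, then $X\in K_{\mathbf c}(u)$ by the claim. Now compute $X'$ from $X$ by Theorem 1, with $t$ the number of types. If $X\in K_{\mathbf c}(u)$, then $\mathbf c\notin u(G(X'))$. The latter implies $X'\to T_\theta$ for some $\theta$, and hence $X\to T_\theta$. So the three conditions are equivalent. This shows that $K_{\mathbf c}(u)=\bigcup_\theta\mathrm{CSP}(T_\theta)$ and that $X\mapsto(G(X'),\mathbf c)$ is the required reduction.

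*Point 3.* Every homomorphism $X'\to(A,\mathbf a)^*$ induces a homomorphism $(G(X'),\mathbf c)\to(A,\mathbf a)$. So $\mathbf a\notin u(A)$ implies $(A,\mathbf a)^*\in K_{\mathbf c}(u)$.

Conversely, let $\phi\colon(A,\mathbf a)^*\to T_\theta$. Color $\mathbf a$ as prescribed by $\theta$, and every other element $d$ as prescribed by the type $\phi(d)$. Suppose that a pattern maps to this coloring, and let $d_1,\dots,d_s$ be the non-distinguished elements of its image. Turn the image into a block $F$ by renaming $\mathbf a$ to $\mathbf c$ and $d_j$ to $j$, and by padding with isolated elements. Then $(A,\mathbf a)^*$ contains $R_F(d_1,\dots,d_s,a_1,\dots,a_1)$. By the definition of $T_\theta$, the block $F$ maps to a colored structure with profile $\theta$ so that each $j\le s$ goes to an element of type $\phi(d_j)$. This map preserves the colors on the image of the pattern. So $\theta$ contains the pattern, contradicting that $\theta$ is good. Hence $\mathbf a\notin u(A)$. ∎
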